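\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,geometry}
\usepackage[authoryear]{natbib}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathrm{E}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\dbl{d_{\mathrm{BL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sec}{Sec}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Existence of $\ell^2$ limit laws in high-dimensional regression\\ via trace dimension}
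\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a parameter in $\ell^2$ has an estimator whose root-$n$ error converges in distribution in the norm topology.
Given an arbitrary prior, such an estimator exists for almost every parameter if and only if the prior is carried by countably many compact sets whose secant directions are precompact and whose tangent subspaces are dominated, at each point, by a trace-class operator.
The limit can then be made Gaussian.
The theorem covers linear regression with any bounded injective covariance operator, and the square-root density of any dominated i.i.d.\ model.
We also characterize tightness, finite-dimensional limits, and the covariances attainable uniformly on a compact set.
Some parameter sets admit a tight error but no limit law, and others admit only infinite-dimensional limits.
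In regression, whenever a limit law exists, a single procedure gives Scheff\'e-type intervals for all contrasts without knowledge of the design or error distribution.
\end{abstract}

\noindent\textbf{Keywords:} asymptotic normality; information bound; linear regression; simultaneous inference; weak convergence.

\section{Introduction}\label{sec:intro}

We give a necessary and sufficient condition for a parameter $\theta\in\ell^2$ to have an estimator whose error $n^{1/2}(\hat\theta_n-\theta)$ converges in distribution in $\ell^2$.
The condition involves only the geometry of the set in which $\theta$ lies.
No structure is imposed on this set, and the estimator is arbitrary.
Linear regression with infinitely many covariates is the leading case.
Proofs are collected in Section~\ref{sec:proof}.

\citet{FT} proved an $\ell^2$ limit theorem for post-selection least squares and derived global tests and simultaneous confidence bands from it.
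The random part of their limit lives on a fixed finite set of strong coefficients, and the remaining coefficients shrink with $n$.
They suggest that vectors of infinite support might be handled through a change of basis and some form of asymptotic finite-dimensionality.
This raises three questions.
For which parameter sets does any estimator have a limit in $\ell^2$?
Is tightness the only obstacle?
Can the limit always be taken finite-dimensional?
We answer the first question, both for uniform convergence on a compact set and for almost everywhere convergence under a prior.
The answer to the other two is no.

One line of earlier work rules out nondegenerate limits in norm for particular procedures, such as spectral regularization in functional regression \citep{CMS} and kernel density estimators \citep{Nishiyama,Stupfler}.
A second line considers estimators that are regular along differentiable paths.
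It includes the convolution theorem \citep{Hajek,BKRW,JO}, the necessity of pathwise differentiability \citep{vdV91,HP}, and recent impossibility results of the same type \citep{BN,GR}.
For Hilbert-valued parameters, \citet{LC} characterize the efficient influence function and obtain weak convergence when it is square integrable and suitable initial estimators are available.
Pathwise conditions alone do not guarantee that an estimator exists, as shown by \citet{RB}, who also give positive results for unions of smooth finite-dimensional models.
In Euclidean models, the regularity requirement can be dropped outside a Lebesgue null set \citep[Chapter~8]{vdV98}.
Metric dimension controls rates in general models \citep{LeCam73}, but it does not decide whether a limit law exists.

Our parameter sets need not contain any path, and we are not aware of an earlier characterization in this generality.
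The main step is an information inequality on the linear span of all directions that appear in the set at a common scale.
To prove it, we choose the sample size to suit the distances between parameter points, as \citet{Vovk} does for pairs of points on the line.
We then apply a several-point bound in the spirit of \citet{Barankin} and let the points become statistically indistinguishable.
For the converse, we select one of these spans from the data, make a one-step correction on a split sample \citep[cf.][]{Klaassen}, and fill the remaining covariance with Gaussian noise.
Countably many sets are combined by a selection rule of the kind used by \citet{RB} and \citet{DP}.

We use the following notation.
The norm, inner product and canonical basis of $\ell^2$ are $\|\cdot\|$, $\ip{\cdot}{\cdot}$ and $\{e_j\}$.
The operator $u\otimes v$ sends $w$ to $\ip{v}{w}u$.
We write $\Pi_V$ for the orthogonal projection onto $V$, $\Pi_m$ for that onto the first $m$ coordinates, and $Q_m=I-\Pi_m$.
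The space $\cS$ of positive semidefinite trace-class operators carries the trace norm, and $A\preceq B$ means that $B-A$ is positive semidefinite.
Weak convergence is metrized by $\dbl(L,L')=\sup_f|\int f\,dL-\int f\,dL'|$, where $f$ is $1$-Lipschitz and $|f|\le1$.
The map $\Sigma\mapsto\mathrm N(0,\Sigma)$ is continuous on $\cS$.
A probability measure is \emph{carried by} sets of a given type if some countable union of such sets has measure one.

\section{Model setup and main result}\label{sec:model}

Let $\Theta\subset\ell^2$ be a Borel set, and let $X_1,\ldots,X_n$ be i.i.d.\ with law $P_\theta$, $\theta\in\Theta$, on a countably generated measurable space.
The laws $P_\theta$ are distinct and have densities $s_\theta^2$, $s_\theta\ge0$, with respect to a $\sigma$-finite measure $\nu$.
We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.
An \emph{estimator} is any sequence of measurable $\ell^2$-valued functions $\hat\theta_n$ of $X_1,\ldots,X_n$ and an independent uniform variable.
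Put
\[
\cR_n=n^{1/2}(\hat\theta_n-\theta),
\]
and let $L_{n,\theta}$ be its law under $P_\theta$.

We first describe the geometry.
For a compact set $K\subset\ell^2$, let $\Sec(K)$ be the norm closure of
\[
\{(z-y)/\|z-y\|:\ y,z\in K,\ y\ne z\}.
\]
We say that $K$ has \emph{compact secants} if $\Sec(K)$ is compact.
A subspace $V$ is \emph{tangent} to $K$ at $x\in K$, written $V\in\Tan(K,x)$, if $V=\spn\{a_1,\ldots,a_q\}$ for some $q\in\N$ and
\begin{equation}\label{eq:tangent}
a_i=\lim_{k\to\infty}\frac{z_{ik}-y_k}{r_k},\qquad y_k,z_{ik}\in K,\quad y_k\to x,\quad 0<r_k\to0 .
\end{equation}
The sequences $y_k$ and $r_k$ must be the same for all $i$.
The \emph{trace dimension} of $K$ at $x$ is
\[
\tau_K(x)=\inf\{\tr S:\ S\in\cS,\ \Pi_V\preceq S\text{ for all }V\in\Tan(K,x)\},
\]
with $\inf\emptyset=\infty$.
A compact set $K$ is \emph{trace-finite} if it has compact secants and $\tau_K(x)<\infty$ for every $x\in K$.
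A \emph{$C^1$ graph} is a set $\{w+g(w):w\in W\}$, where $W$ is a finite-dimensional subspace and $g:W\to W^\perp$ is continuously differentiable.

\begin{remark}
At interior points of a compact piece of a $d$-dimensional $C^1$ graph, $\tau_K=d$.
In general the tangent subspace may turn as the scale changes, and $\tau_K$ accounts for all the positions it takes.
The single directions in \eqref{eq:tangent} form the paratingent cone of \citet{Bouligand}.
Domination by a quadratic form of least trace is familiar from the theory of $2$-summing operators \citep{Pietsch}.
\end{remark}

We need a form of differentiability in quadratic mean.
The model is \emph{smooth} on a compact set $K\subset\Theta$ if $\theta\mapsto s_\theta\in L^2(\nu)$ is Lipschitz on $K$ and there are injective bounded linear maps $D_x:\ell^2\to L^2(\nu)$, $x\in K$, with the following properties.
The map $(x,u)\mapsto D_xu$ is continuous, and whenever $(z_k-y_k)/r_k\to a$ as in \eqref{eq:tangent},
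\begin{equation}\label{eq:smooth}
\frac{s_{z_k}-s_{y_k}}{r_k}\to D_xa\ \text{ in }L^2(\nu),\qquad D_xa=0\ \text{ a.e.\ on }\{s_x=0\}.
\end{equation}
Smoothness, compact secants and trace-finiteness all pass to compact subsets.
Let $\mu$ be a Borel probability measure on $\Theta$.

\begin{assumption}\label{as:smooth}
The measure $\mu$ is carried by compact sets on which the model is smooth.
\end{assumption}

In linear regression, $X=(Z,Y)$ with $Z=(Z_1,Z_2,\ldots)\in\R^\infty$ and
\[
Y=\ip{\theta}{Z}+\epsilon .
\]

\begin{assumption}\label{as:reg}
\begin{enumerate}
\item[(i)] The matrix $J=(\E[Z_jZ_k])_{j,k}$ defines a bounded injective operator on $\ell^2$.
\item[(ii)] The error $\epsilon$ is independent of $Z$, with mean zero and variance $\sigma^2\in(0,\infty)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:fisher}
The error has finite Fisher information: it has a density $g^2$, where $g\ge0$ is locally absolutely continuous and $g'\in L^2(\R)$.
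\end{assumption}

\begin{remark}
We define $\ip{u}{Z}$ as the almost sure and $L^2$ limit of $\ip{\Pi_{m_k}u}{Z}$, where $m_k$ is the least integer with $\|Q_{m_k}u\|\le2^{-k}$.
Since $J$ may be compact, Assumption~\ref{as:reg} includes functional linear regression.
Taking the $Z_j$ to be orthonormal basis functions of a covariate gives nonparametric regression.
\end{remark}

\begin{lemma}\label{lem:models}
Assumption~\ref{as:smooth} holds for every $\mu$ in each of the following cases.
\begin{enumerate}
\item[(i)] Linear regression under Assumptions~\ref{as:reg} and \ref{as:fisher}.
\item[(ii)] $\theta$ is the density of $P_\theta$, and all densities are bounded below by a common positive constant.
\item[(iii)] $\theta=s_\theta$, with no condition on the family of densities.
\end{enumerate}
In (ii) and (iii), $L^2(\nu)$ is infinite-dimensional and is identified with $\ell^2$.
In (i) and (ii), the model is smooth on every compact subset of $\Theta$.
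\end{lemma}

\begin{theorem}[Existence of a limit law]\label{thm:main}
Let Assumption~\ref{as:smooth} hold.
The following are equivalent.
\begin{enumerate}
\item[(i)] For some estimator, $\cR_n$ converges in distribution in $\ell^2$ for $\mu$-almost every $\theta$.
\item[(ii)] For some estimator, $\cR_n$ converges in distribution in $\ell^2$ to a centered Gaussian law for $\mu$-almost every $\theta$.
\item[(iii)] The measure $\mu$ is carried by trace-finite sets.
\end{enumerate}
\end{theorem}

The limit in (i) may depend on $\theta$ in any way and need not have moments.
The measure $\mu$ serves only to specify the exceptional sets.
The next theorem treats one weaker and one stronger requirement.

\begin{theorem}\label{thm:neighbors}
Let Assumption~\ref{as:smooth} hold.
\begin{enumerate}
\item[(i)] Some estimator makes $\{\cR_n\}$ tight in $\ell^2$ for $\mu$-almost every $\theta$ if and only if $\mu$ is carried by compact sets with compact secants.
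\item[(ii)] Some estimator has, for $\mu$-almost every $\theta$, a limit law concentrated on a finite-dimensional subspace (depending on $\theta$) if and only if $\mu$ is carried by $C^1$ graphs.
\end{enumerate}
\end{theorem}

Thus finite-dimensional limits are available exactly when one can select among countably many smooth parametric models.
The three geometric conditions are all different, as the following example shows.

\begin{example}\label{ex:cantor}
Let $\delta_j\in[0,1]$ and $u_j=e_1+\delta_je_{j+1}$ for $j\in\N$.
Let $(j_k)$ be a sequence in which each positive integer occurs infinitely often.
Let $\mu_\delta$ be the law of
\[
\theta(\omega)=\sum_{k=1}^\infty\omega_k4^{-k^2}u_{j_k},
\]
where the $\omega_k$ are independent and uniform on $\{0,1\}$.
\end{example}

\begin{proposition}\label{prop:example}
Consider regression with independent standard normal covariates and errors.
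The following statements refer to $\mu_\delta$-almost every $\theta$.
\begin{enumerate}
\item[(i)] For every $(\delta_j)$, some estimator satisfies $\sup_n\E\|\cR_n\|^2\le32$.
\item[(ii)] A tight error is possible if and only if $\delta_j\to0$.
\item[(iii)] A limit law is possible if and only if $\sum_j\delta_j^2<\infty$. Every estimator with limit laws $L_\theta$ satisfies $\int\|t\|^2\,dL_\theta(t)\ge\frac12\sum_j\delta_j^2$.
\item[(iv)] A finite-dimensional limit is possible if and only if $\delta_j=0$ for all but finitely many $j$.
\end{enumerate}
\end{proposition}

For $\delta_j=j^{-1/2}$, the error can be made tight but no estimator has a limit.
For $\delta_j=j^{-1}$, a Gaussian limit exists but a finite-dimensional limit does not.
By (i) and (iii), requiring a limit law can multiply the risk by an arbitrarily large factor.

\section{Uniform convergence and attainable covariances}\label{sec:uniform}

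For uniform convergence there is no exceptional set, and the attainable covariances can be identified.
Let $\|u\|_x=2\|D_xu\|_\nu$ be the Fisher information norm.
For a finite-dimensional subspace $V$, put $\Gamma_{x,V}=\sum_jv_j\otimes v_j$, where $(v_j)$ is a $\|\cdot\|_x$-orthonormal basis of $V$.
Equivalently,
\begin{equation}\label{eq:Gamma}
\ip{u}{\Gamma_{x,V}u}=\sup\{\ip{u}{v}^2:\ v\in V,\ \|v\|_x\le1\}.
\end{equation}
In regression with normal errors and $V=\spn\{e_j:j\in T\}$, this is the oracle covariance $\sigma^2(J_{T,T})^{-1}$ that appears in \citet{FT}.

\begin{theorem}\label{thm:uniform}
Let the model be smooth on a compact set $K$, and let $\Sigma:K\to\cS$ be continuous.
The following are equivalent.
\begin{enumerate}
\item[(i)] Some estimator satisfies $\sup_{\theta\in K}\dbl(L_{n,\theta},L_\theta)\to0$, where each $L_\theta$ has a finite second moment and $\Cov(L_\theta)\preceq\Sigma_\theta$.
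\item[(ii)] Some estimator satisfies $\sup_{\theta\in K}\dbl(L_{n,\theta},\mathrm N(0,\Sigma_\theta))\to0$.
\item[(iii)] The set $K$ has compact secants, and $\Gamma_{x,V}\preceq\Sigma_x$ for all $x\in K$ and $V\in\Tan(K,x)$.
\end{enumerate}
Moreover, if the laws $L_{n,\theta}$ of some estimator converge uniformly on $K$ to any limits, then (iii) holds for some continuous $\Sigma$.
\end{theorem}

When the information is isotropic, the trace dimension replaces the number $d$ of parameters in the classical risk $\sigma^2d/n$.

\begin{corollary}\label{cor:risk}
Let Assumption~\ref{as:smooth} hold with $\|u\|_x=\|u\|/\sigma$ for a constant $\sigma$, and let $t_0>0$.
The following are equivalent.
\begin{enumerate}
\item[(i)] Some estimator has, for $\mu$-almost every $\theta$, a limit law with $\int\|t\|^2\,dL_\theta(t)<\sigma^2t_0$.
\item[(ii)] The measure $\mu$ is carried by trace-finite sets $K$ on which $\tau_K<t_0$.
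\end{enumerate}
\end{corollary}

This applies to regression with normal errors and $J=I$.
With $\sigma=1/2$, it applies to square-root densities in every dominated model.

\section{Simultaneous inference with an unknown design}\label{sec:inference}

The estimators above may use the distributions of $Z$ and $\epsilon$.
This strengthens the impossibility statements, but it is undesirable for inference.
In regression it can be avoided.
We compute a pilot estimate from a small part of the sample, select an affine subspace through it, refit by least squares on that subspace, and add Gaussian noise to stabilize the covariance.

\begin{theorem}\label{thm:adaptive}
Let $\mu$ be carried by trace-finite sets.
There are estimators $\hat\theta_n\in\ell^2$ and $\hat\Sigma_n\in\cS$ and a set $\Theta_0$ with $\mu(\Theta_0)=1$, all constructed from $\mu$ alone, with the following property.
For every distribution of $(Z,\epsilon)$ satisfying Assumption~\ref{as:reg} and every $\theta\in\Theta_0$, there is a nonzero $\Sigma_\theta\in\cS$ such that
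\[
\cR_n\to^d\mathrm N(0,\Sigma_\theta)\ \text{ in }\ell^2,\qquad \hat\Sigma_n\to^p\Sigma_\theta\ \text{ in }\cS.
\]
Let $\alpha\in(0,1)$ and let $\hat q_\alpha$ be the upper $\alpha$-quantile of $\sum_j\hat\lambda_j\chi^2_{1,j}$, where the $\hat\lambda_j$ are the eigenvalues of $\hat\Sigma_n$ and the $\chi^2_{1,j}$ are independent $\chi^2(1)$ variables.
Then
\[
\Pr\Bigl(|\ip{a}{\hat\theta_n-\theta}|\le\|a\|(\hat q_\alpha/n)^{1/2}\text{ for all }a\in\ell^2\Bigr)\to1-\alpha .
\]
\end{theorem}

\begin{remark}
Suppose that a limit law is possible $\mu$-almost everywhere for one known design and one known error law satisfying Assumptions~\ref{as:reg} and \ref{as:fisher}.
By Theorems~\ref{thm:main} and \ref{thm:adaptive}, a single estimator is then asymptotically normal for every design and error law satisfying Assumption~\ref{as:reg}.
The ill-posedness of $J$ affects the covariance, but not the existence of the limit.
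\end{remark}

\section{Necessity of sparsity}\label{sec:sparse}

For the usual parameter classes, the criterion takes a simple form in every basis.

\begin{corollary}\label{cor:sparse}
Let Assumptions~\ref{as:reg} and \ref{as:fisher} hold, and let $\{\phi_j\}$ be any orthonormal basis of $\ell^2$.
\begin{enumerate}
\item[(i)] Let the coefficients $\ip{\phi_j}{\theta}$ be independent under $\mu$. Some estimator has a limit law $\mu$-almost everywhere if and only if $\sum_j\mu\{\theta:\ip{\phi_j}{\theta-\theta^*}\ne0\}<\infty$ for some $\theta^*\in\ell^2$.
\item[(ii)] Let $\Theta$ be invariant under arbitrary sign changes of the coefficients. Some estimator has a limit law at every $\theta\in\Theta$ if and only if each $\theta\in\Theta$ has finitely many nonzero coefficients.
\item[(iii)] Let $\Theta$ be closed and convex. Some estimator has a limit law at every $\theta\in\Theta$ if and only if $\Theta$ is finite-dimensional.
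\end{enumerate}
In each case, the condition is already necessary for tightness.
\end{corollary}

\citet{FT} let the coefficients depend on $n$.
Their assumptions imply \eqref{eq:tail} below.
The next result shows that this condition is needed by any estimator whose tightness survives a slight rescaling of the tail.

\begin{proposition}\label{prop:array}
Let the error satisfy Assumptions~\ref{as:reg}-(ii) and \ref{as:fisher}, and let the design depend on $n$, with $\sup_n\|J_n\|_{\mathrm{op}}<\infty$.
Let $\theta_n\in\ell^2$ and $t_0>0$.
If the laws $L_{n,\theta_n+tQ_m\theta_n}$, for $m,n\in\N$ and $0\le t\le t_0$, form a tight family, then
\begin{equation}\label{eq:tail}
\lim_{m\to\infty}\sup_n\,n\|Q_m\theta_n\|^2=0 .
\end{equation}
\end{proposition}

Finally, a limit law under a slower normalization can occur only at a rate that can be improved.

\begin{proposition}\label{prop:rate}
Let Assumption~\ref{as:reg} hold with a known design distribution, and let $0<c_n=o(n^{1/2})$.
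For every estimator $\hat\theta_n$ there is an estimator $\hat\theta_n'$ such that $c_n\|\hat\theta_n'-\theta\|\to^p0$ at every $\theta$ for which $c_n(\hat\theta_n-\theta)$ is tight in $\ell^2$.
\end{proposition}

\section{Proofs}\label{sec:proof}

\subsection{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:models}]
(i).
The laws $P_\theta$ are distinct because $J$ is injective.
Let $\nu$ be the product of the law of $Z$ and Lebesgue measure, so that $s_\theta=g(Y-\ip{\theta}{Z})$.
Put $D_xu=-g'(Y-\ip{x}{Z})\ip{u}{Z}$.
Then
\[
\|D_xu\|_\nu^2=\ip{u}{Ju}\int g'^2,\qquad
\|D_xu-D_yu\|_\nu^2=\E[\ip{u}{Z}^2\,\omega(\ip{x-y}{Z})],
\]
where $\omega(t)=\int\{g'(r-t)-g'(r)\}^2dr$ is bounded and continuous, with $\omega(0)=0$.
Hence the maps $D_x$ are injective and uniformly bounded, and $(x,u)\mapsto D_xu$ is continuous by dominated convergence.
The identity
\[
s_z-s_y=\int_0^1D_{y+t(z-y)}(z-y)\,dt
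\]
gives the limit in \eqref{eq:smooth} and the Lipschitz constant $(\|J\|_{\mathrm{op}}\int g'^2)^{1/2}$.
The second part of \eqref{eq:smooth} holds because $g'=0$ almost everywhere on $\{g=0\}$.

(ii).
Here $s_z-s_y=(z-y)/(s_z+s_y)$.
The multipliers $1/(s_z+s_y)$ are uniformly bounded and converge in measure to $1/(2s_x)$ as $y,z\to x$.
We may therefore take $D_xu=u/(2s_x)$.

(iii).
Take $D_x=I$.
Only the second part of \eqref{eq:smooth} needs proof.
Let $\nu'$ be a finite measure equivalent to $\nu$.
The map $\theta\mapsto1_{\{\theta>0\}}\in L^1(\nu')$ is Borel, since it is the pointwise limit of the continuous maps $\theta\mapsto\min(1,m\theta)$.
By Lusin's theorem, $\mu$ is carried by compact sets on which it is continuous.
On such a set, the part of $\{x=0\}$ where $y_k$ or $z_k$ is positive has $\nu'$-measure tending to zero.
Hence $a=\lim(z_k-y_k)/r_k$ vanishes almost everywhere on $\{x=0\}$.
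\end{proof}

When the model is smooth on $K$, let $\Lambda>0$ be a Lipschitz constant of $\theta\mapsto s_\theta$, and put $M=2\sup_{x\in K}\|D_x\|_{\mathrm{op}}$.
This is finite by the uniform boundedness principle.
The square-root densities of the samples satisfy
\begin{equation}\label{eq:hell}
\|s_y^{\otimes n}-s_z^{\otimes n}\|^2=2-2\bigl(1-\tfrac12\|s_y-s_z\|_\nu^2\bigr)^n\le n\Lambda^2\|y-z\|^2
\end{equation}
in $L^2(\nu^n)$.
Thus the probability of any event changes by at most $n^{1/2}\Lambda\|y-z\|$ between $y$ and $z$.
In particular, $\theta\mapsto L_{n,\theta}$ is continuous on $K$.

We say that a compact set $K$ \emph{has envelope} $S$ if it has compact secants, $S:K\to\cS$ is continuous, and $\Pi_V\preceq S_x$ for all $x\in K$ and $V\in\Tan(K,x)$.
Such a set is trace-finite.
The first two lemmas give necessity.

\begin{lemma}\label{lem:secant}
If the model is smooth on $K$ and $\{L_{n,\theta}:n\in\N,\theta\in K\}$ is tight, then $K$ has compact secants.
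\end{lemma}

\begin{proof}
Choose a compact set $F$ with $L_{n,\theta}(F)\ge3/4$ for all $n$ and $\theta\in K$.
We claim that
\begin{equation}\label{eq:twopoint}
n^{1/2}\|z-y\|\le1/(4\Lambda)\quad\Longrightarrow\quad n^{1/2}(z-y)\in F-F .
\end{equation}
Under $P_y$, the event $n^{1/2}(\hat\theta_n-y)\in F$ has probability at least $3/4$.
By \eqref{eq:hell}, the event $n^{1/2}(\hat\theta_n-z)\in F$ has probability at least $1/2$.
The two events intersect, which proves the claim.

If $0<\|z-y\|\le1/(4\Lambda)$, take $n=\lfloor(4\Lambda\|z-y\|)^{-2}\rfloor$.
Then $n^{1/2}\|z-y\|\ge1/(8\Lambda)$, so $(z-y)/\|z-y\|$ lies in the compact set $[0,8\Lambda]\cdot(F-F)$.
The directions of the pairs with $\|z-y\|\ge1/(4\Lambda)$ form a continuous image of a compact set.
\end{proof}

\begin{lemma}\label{lem:info}
Let the model be smooth on $K$, and suppose that $\sup_{\theta\in K}\dbl(L_{n,\theta},L_\theta)\to0$.
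Put $w(t)=(1+\|t\|^2)^{-1/2}$.
Then $K$ has the envelope
\begin{equation}\label{eq:envelope}
S_x=(M+1)^2\Bigl(\int w\,dL_x\Bigr)^{-2}\int w(t)^2\,t\otimes t\,dL_x(t).
\end{equation}
If $L_x$ has a finite second moment, then also $\Gamma_{x,V}\preceq\Cov(L_x)$ for all $V\in\Tan(K,x)$.
\end{lemma}

\begin{proof}
The map $\theta\mapsto L_\theta$ is a uniform limit of continuous maps.
It is therefore continuous, and
\begin{equation}\label{eq:cc}
L_{n_k,\theta_k}\to L_x\quad\text{whenever } n_k\to\infty\text{ and }\theta_k\to x\text{ in }K.
\end{equation}
Every sequence in $\{L_{n,\theta}:n\in\N,\theta\in K\}$ thus has a convergent subsequence.
By Prokhorov's theorem and Lemma~\ref{lem:secant}, $K$ has compact secants.

Fix $V\in\Tan(K,x)$.
We show that, for every bounded, Lipschitz and Fr\'echet differentiable $f:\ell^2\to\R$,
\begin{equation}\label{eq:info}
\Bigl|\int\partial_vf\,dL_x\Bigr|\le\|v\|_x\Bigl(\int f^2\,dL_x\Bigr)^{1/2}\qquad(v\in V).
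\end{equation}
Write $v=\sum_{i=1}^q\alpha_ia_i$ with $a_i$ as in \eqref{eq:tangent}.
Put $a_0=0$, $z_{0k}=y_k$ and $\alpha_0=-\sum_{i=1}^q\alpha_i$.
Fix $c>0$, and set
\[
n_k=\lceil c^2/r_k^2\rceil,\qquad F_k=f\bigl(n_k^{1/2}(\hat\theta_{n_k}-y_k)\bigr),\qquad \psi_{ik}=s_{z_{ik}}^{\otimes n_k}.
\]
Since $n_k^{1/2}(z_{ik}-y_k)\to ca_i$, \eqref{eq:cc} gives
\[
\E_{z_{ik}}F_k\to\int f(t+ca_i)\,dL_x(t),\qquad \E_{y_k}F_k^2\to\int f^2\,dL_x .
\]
The identity $\psi_{ik}^2-\psi_{0k}^2=2\psi_{0k}(\psi_{ik}-\psi_{0k})+(\psi_{ik}-\psi_{0k})^2$ and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:several}
\Bigl|\sum_{i=0}^q\alpha_i\E_{z_{ik}}F_k\Bigr|
\le2(\E_{y_k}F_k^2)^{1/2}\Bigl\|\sum_{i=0}^q\alpha_i\psi_{ik}\Bigr\|+\|f\|_\infty\sum_{i=1}^q|\alpha_i|\,\|\psi_{ik}-\psi_{0k}\|^2 .
\end{equation}
By \eqref{eq:smooth} and the equality in \eqref{eq:hell},
\[
\lim_k\|\psi_{ik}-\psi_{jk}\|^2=2-2\exp(-c^2\|a_i-a_j\|_x^2/8)=\tfrac14c^2\|a_i-a_j\|_x^2+O(c^4)
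\]
as $c\downarrow0$.
In any inner product space, $\sum_i\alpha_i=0$ implies $\|\sum_i\alpha_ih_i\|^2=-\frac12\sum_{i,j}\alpha_i\alpha_j\|h_i-h_j\|^2$.
Applying this to the $\psi_{ik}$ and to the $a_i$, we obtain
\[
\lim_k\Bigl\|\sum_{i=0}^q\alpha_i\psi_{ik}\Bigr\|^2=\tfrac14c^2\|v\|_x^2+O(c^4).
\]
Letting $k\to\infty$ in \eqref{eq:several} and dividing by $c$ gives
\[
\Bigl|\sum_{i=1}^q\alpha_i\int\frac{f(t+ca_i)-f(t)}{c}\,dL_x(t)\Bigr|
\le\Bigl(\int f^2dL_x\Bigr)^{1/2}\{\|v\|_x^2+O(c^2)\}^{1/2}+O(c).
\]
The law $L_x$ does not depend on $c$, because the convergence holds along all sample sizes.
Dominated convergence as $c\downarrow0$ proves \eqref{eq:info}.

Now fix $u\in\ell^2$ and take $f(t)=\ip{u}{t}w(t)$.
This function is bounded and Lipschitz, and
\[
\partial_vf(t)=\ip{u}{v}w(t)-f(t)\ip{v}{t}w(t)^2,\qquad|\ip{v}{t}|w(t)^2\le\|v\|.
\]
Hence \eqref{eq:info} gives $|\ip{u}{v}|\int w\,dL_x\le(M+1)\|v\|(\int f^2dL_x)^{1/2}$.
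Maximizing over the unit ball of $V$ yields $\ip{u}{\Pi_Vu}\le\ip{u}{S_xu}$.
The map $t\mapsto w(t)^2\,t\otimes t$ is bounded and continuous in trace norm.
Thus $S_x\in\cS$, and $x\mapsto S_x$ is continuous by Skorokhod's representation and dominated convergence.

If $L_x$ has a finite second moment and mean $\bar t$, take $f(t)=\lambda\tanh(\ip{u}{t-\bar t}/\lambda)$ and let $\lambda\to\infty$.
Then \eqref{eq:info} gives $\ip{u}{v}^2\le\|v\|_x^2\ip{u}{\Cov(L_x)u}$, and \eqref{eq:Gamma} applies.
\end{proof}

The next two lemmas are purely geometric.

\begin{lemma}\label{lem:select}
Let $K$ have compact secants, and suppose that $\tau_K<t_0$ on $K$, where $t_0\le\infty$.
Then $\mu$-almost all of $K$ is covered by countably many compact subsets, each of which has an envelope $S$ with $\tr S_x<t_0$ for all $x$.
\end{lemma}

\begin{proof}
Let $G_q$ be the set of $(x,a_1,\ldots,a_q)$ that satisfy \eqref{eq:tangent} with $\max_i\|a_i\|\le1$.
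It is closed by a diagonal argument, and it is compact because $K$ has compact secants.
It contains $K\times\{0\}$.
After $r_k$ is rescaled, every tangent subspace is spanned by such a tuple.
For $u\in\ell^2$ and $\alpha\in\mathbb Q^q$, the function
\[
x\mapsto\max\Bigl\{\frac{\ip{u}{v}^2}{\max(1,\|v\|^2)}:\ v=\sum_i\alpha_ia_i,\ (x,a_1,\ldots,a_q)\in G_q\Bigr\}
\]
is upper semicontinuous.
Its supremum over $q$ and $\alpha$ equals $\sup_{V\in\Tan(K,x)}\ip{u}{\Pi_Vu}$, which is therefore Borel in $x$.
Letting $u$ run through a countable dense set, we see that
\[
\{(x,S)\in K\times\cS:\ \tr S<t_0,\ \Pi_V\preceq S\text{ for all }V\in\Tan(K,x)\}
\]
is Borel.
Its section at each $x\in K$ is nonempty.
By the Jankov--von Neumann theorem, a Borel subset of a product of Polish spaces with nonempty sections has a universally measurable selection \citep[Theorems~18.1 and 21.10]{Kechris}.
Apply Lusin's theorem to this selection.
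\end{proof}

\begin{lemma}\label{lem:geometry}
Let $K$ have envelope $S$.
\begin{enumerate}
\item[(i)] There is a nonempty compact set $\cC$ of unit vectors that contains $\Sec(K)$ and the unit vectors of all tangent subspaces of $K$.
\item[(ii)] Let $y_k\in K$ and $0<r_k\to0$. Along a subsequence, $y_k\to x$ and
\[
A_k=\{(z-y_k)/r_k:\ z\in K,\ \|z-y_k\|\le r_k\}
\]
converges in the Hausdorff metric to a compact subset $A$ of some $V\in\Tan(K,x)$.
\item[(iii)] If the model is smooth on $K$, there is $c>0$ such that $\Gamma_{x,V}\preceq c^{-2}S_x$ for all $x\in K$ and $V\in\Tan(K,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i).
A unit vector $v\in V\in\Tan(K,x)$ satisfies $v\otimes v\preceq S_x$, so $\|Q_mv\|^2\le\tr(Q_mS_xQ_m)$.
By Dini's theorem, the right-hand side tends to zero uniformly in $x$.
These vectors therefore form a precompact set.

(ii).
The sets $A_k$ lie in the compact set $[0,1]\cdot\cC$, so a subsequence has a Hausdorff limit $A$, with $y_k\to x$.
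Every finite subset of $A$ spans a tangent subspace at $x$, whose dimension is at most $\tr S_x$.
Hence $V=\spn A$ is spanned by finitely many elements of $A$ and is itself tangent.

(iii).
The continuous function $(x,v)\mapsto\|v\|_x$ has a minimum $c>0$ on $K\times\cC$.
By \eqref{eq:Gamma}, $\Gamma_{x,V}\preceq c^{-2}\Pi_V$.
\end{proof}

We turn to the construction of estimators.

\begin{lemma}\label{lem:pilot}
\begin{enumerate}
\item[(i)] Let the model be smooth on a compact set $K$ with compact secants. There are $C_0>0$ and estimators $\bar\theta_n$, each taking finitely many values in $K$, such that $\E_\theta\|\bar\theta_n-\theta\|\le C_0n^{-1/2}$ for all $n$ and $\theta\in K$.
\item[(ii)] Let the model be smooth on each of $K_1,K_2,\ldots$. There are statistics $\hat\jmath_n$ such that $P_\theta(\hat\jmath_n=\min\{j:\theta\in K_j\})\to1$ for every $\theta\in\bigcup_jK_j$.
\end{enumerate}
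\end{lemma}

\begin{proof}
Let $\{E_j\}$ be a countable algebra generating the $\sigma$-field.
Put $\Phi=(2^{-j}1_{E_j})_{j\in\N}$, $b(\theta)=\E_\theta\Phi$ and $\hat b_n=n^{-1}\sum_i\Phi(X_i)$.
Then $\|\Phi\|\le1$, the map $b$ is injective on $\Theta$, and $\E_\theta\|\hat b_n-b(\theta)\|^2\le1/n$.
On a set where the model is smooth, $b$ is $2\Lambda$-Lipschitz.

(i).
We claim that $\|b(z)-b(y)\|\ge c\|z-y\|$ on $K$ for some $c>0$.
Otherwise there are $y_k\ne z_k$ for which the ratio tends to zero.
By compactness and injectivity, we may assume that $y_k,z_k\to x$ and $(z_k-y_k)/r_k\to a$, where $r_k=\|z_k-y_k\|$ and $\|a\|=1$.
By \eqref{eq:smooth},
\begin{equation}\label{eq:L1}
(s_{z_k}^2-s_{y_k}^2)/r_k\to2s_xD_xa\quad\text{in }L^1(\nu).
\end{equation}
The limit integrates to zero over every $E_j$, so it vanishes.
The second part of \eqref{eq:smooth} now gives $D_xa=0$, which contradicts injectivity.

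Let $\bar\theta_n$ minimize $\|\hat b_n-b(\cdot)\|$ over a finite $n^{-1/2}$-net in $K$.
Then
\[
c\|\bar\theta_n-\theta\|\le2\|\hat b_n-b(\theta)\|+2\Lambda n^{-1/2}.
\]

(ii).
Take the least $j\le n$ with $\dist(\hat b_n,b(K_j))\le n^{-1/4}$, and take $1$ if there is none.
This rule is consistent because $b(K_j)$ is compact and contains $b(\theta)$ exactly when $\theta\in K_j$.
\end{proof}

\begin{lemma}\label{lem:construct}
Let the model be smooth on a compact set $K$ with compact secants.
Let $\Sigma:K\to\cS$ be continuous, with $\Gamma_{x,V}\preceq\Sigma_x$ for all $x\in K$ and $V\in\Tan(K,x)$.
Then some estimator satisfies $\sup_{\theta\in K}\dbl(L_{n,\theta},\mathrm N(0,\Sigma_\theta))\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:Gamma}, $\Pi_V\preceq M^2\Gamma_{x,V}$, so $K$ has envelope $M^2\Sigma$.

\emph{Step 1: the local problem.}
Fix $\rho>0$.
For $y\in K$, put
\[
\Delta_N(y)=\inf_T\ \sup_{\theta\in K,\ \|\theta-y\|\le\rho N^{-1/2}}\dbl\bigl(\mathrm{Law}_\theta\{N^{1/2}(T-\theta)\},\mathrm N(0,\Sigma_\theta)\bigr),
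\]
where $T$ ranges over randomized functions of $N$ observations.
We claim that $\sup_y\Delta_N(y)\to0$.

Suppose instead that $\Delta_{N_k}(y_k)>\zeta>0$ with $N_k\to\infty$.
Apply Lemma~\ref{lem:geometry}-(ii) with $r_k=\rho N_k^{-1/2}$ to obtain $x$, $A$ and $V$.
For $v\in V$, let $g_v=2(D_xv/s_x)1_{\{s_x>0\}}$.
By \eqref{eq:smooth}, \eqref{eq:L1} and linearity, $\E_xg_v=0$ and $\E_xg_v^2=\|v\|_x^2$.
Let $v_1,\ldots,v_d$ be a $\|\cdot\|_x$-orthonormal basis of $V$, and let $g_j^\lambda$ be $g_{v_j}$ truncated to $[-\lambda,\lambda]$.
With $\xi\sim\mathrm N(0,\Sigma_x-\Gamma_{x,V})$ independent of the data, define
\[
T_k=y_k+\sum_{j=1}^d\Bigl\{N_k^{-1}\sum_{i=1}^{N_k}g_j^\lambda(X_i)-\E_{y_k}g_j^\lambda\Bigr\}v_j+N_k^{-1/2}\xi .
\]
If $\theta_k\in K$ and $N_k^{1/2}(\theta_k-y_k)\to h\in\rho A$, then \eqref{eq:L1} gives
\[
N_k^{1/2}(\E_{\theta_k}g_j^\lambda-\E_{y_k}g_j^\lambda)\to\E_x[g_j^\lambda g_h].
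\]
The central limit theorem for bounded triangular arrays then shows that, under $\theta_k$,
\begin{equation}\label{eq:local}
N_k^{1/2}(T_k-\theta_k)\to^d\mathrm N\Bigl(\sum_j\E_x[g_j^\lambda g_h]v_j-h,\ \ \Sigma_x-\Gamma_{x,V}+\sum_{j,l}\Cov_x(g_j^\lambda,g_l^\lambda)\,v_j\otimes v_l\Bigr).
\end{equation}
As $\lambda\to\infty$, the covariance tends to $\Sigma_x$.
The mean tends to zero uniformly in $h\in\rho A$, because $A$ is a bounded subset of $V$.
Fix $\lambda$ so that the law in \eqref{eq:local} is within $\zeta/2$ of $\mathrm N(0,\Sigma_x)$ for all such $h$.

Since $\Delta_{N_k}(y_k)>\zeta$, there are $\theta_k\in K$ within $r_k$ of $y_k$ at which the distance for $T_k$ exceeds $\zeta$.
Along a subsequence, $N_k^{1/2}(\theta_k-y_k)\in\rho A_k$ converges to a point of $\rho A$.
As $\Sigma_{\theta_k}\to\Sigma_x$, this contradicts \eqref{eq:local}.

\emph{Step 2: localization.}
Fix $\eta\in(0,1/2)$, and put $m=\lceil\eta n\rceil$, $N=n-m$ and $\rho=C_0\eta^{-3/2}$.
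Compute $\bar\theta_m$ of Lemma~\ref{lem:pilot} from the first $m$ observations.
By Markov's inequality, $P_\theta(\|\bar\theta_m-\theta\|>\rho N^{-1/2})\le\eta$.
When $\bar\theta_m=y$, apply to the other $N$ observations a rule $T$ that attains $\Delta_N(y)$ up to $1/n$.
Call the result $\hat\theta_n$.
Conditioning on $\bar\theta_m$ gives
\[
\sup_{\theta\in K}\dbl\bigl(\mathrm{Law}_\theta\{N^{1/2}(\hat\theta_n-\theta)\},\mathrm N(0,\Sigma_\theta)\bigr)\le2\eta+o(1).
\]
Since $(n/N)^{1/2}\to(1-\eta)^{-1/2}\le1+\eta$,
\[
\limsup_n\sup_{\theta\in K}\dbl(L_{n,\theta},\mathrm N(0,\Sigma_\theta))\le\eta\Bigl\{3+\max_{\theta\in K}(\tr\Sigma_\theta)^{1/2}\Bigr\}.
\]
Letting $\eta=\eta_n\to0$ sufficiently slowly completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (ii) implies (i).
Assume (i), with $L_{n,\theta}\to L_\theta$ on a Borel set of full measure.
On each set in Assumption~\ref{as:smooth}, the maps $\theta\mapsto L_{n,\theta}$ are continuous.
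By Egorov's theorem and inner regularity, $\mu$ is carried by compact sets on which the model is smooth and the convergence is uniform.
These sets are trace-finite by Lemma~\ref{lem:info}, which proves (iii).

Assume (iii).
Intersect the trace-finite sets with the sets in Assumption~\ref{as:smooth}, and apply Lemma~\ref{lem:select} with $t_0=\infty$.
Then $\mu$ is carried by compact sets $K_j$ that have envelopes and on which the model is smooth.
Lemmas~\ref{lem:geometry}-(iii) and \ref{lem:construct} give estimators $\hat\theta_n^{(j)}$ with centered Gaussian limits on $K_j$.
By Lemma~\ref{lem:pilot}-(ii), $\hat\theta_n^{(\hat\jmath_n)}$ has a centered Gaussian limit at every point of $\bigcup_jK_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neighbors}]
(i).
A family of laws $L$ on $\ell^2$ is tight if and only if
\[
\int\min(1,\|Q_mt\|+\|t\|/m)\,dL(t)\to0\qquad(m\to\infty)
\]
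uniformly over the family.
Apply Egorov's theorem to the supremum over $n$ of this integral for $L=L_{n,\theta}$.
Almost everywhere tightness then implies that $\mu$ is carried by compact sets to which Lemma~\ref{lem:secant} applies.

Conversely, the scaled error of the estimator in Lemma~\ref{lem:pilot}-(i) lies in the compact set $\{0\}\cup[0,t]\cdot\Sec(K)$ with probability at least $1-C_0/t$.
Combine these estimators by Lemma~\ref{lem:pilot}-(ii).

(ii).
Let $K$ be a compact subset of a $C^1$ graph on which the model is smooth, and put $G(w)=w+g(w)$.
We have $\|G(w')-G(w)\|\ge\|w'-w\|$ and
\begin{equation}\label{eq:whitney}
G(w')-G(w)-G'(w)(w'-w)=o(\|w'-w\|)
\end{equation}
uniformly on bounded sets.
Hence $K$ has compact secants, and its tangent subspaces at $x$ lie in $T_x=G'(\Pi_Wx)W$.
Lemma~\ref{lem:construct} applies with the continuous finite-rank covariance $\Sigma_x=\Gamma_{x,T_x}$.
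Together with Lemma~\ref{lem:pilot}-(ii), this proves sufficiency.

For necessity, take the compact sets of uniform convergence from the preceding proof.
The operator $S_x$ in \eqref{eq:envelope} now has a finite-dimensional range $W_x$, which contains every tangent subspace at $x$.
Rank is a Borel function, so we may pass to compact subsets $K$ on which it is constant.
On such a set, $x\mapsto\Pi_{W_x}$ is continuous in operator norm.
Moreover,
\begin{equation}\label{eq:flat}
\|(I-\Pi_{W_y})(z-y)\|=o(\|z-y\|)\quad\text{uniformly for }y,z\in K.
\end{equation}
Indeed, if this failed, compactness of the secants would produce a tangent vector at some $x$ outside $W_x$.

Fix $x_0\in K$, and put $W=W_{x_0}$.
On a small closed neighborhood $K'$ of $x_0$ in $K$, we have $\|\Pi_{W_y}-\Pi_W\|_{\mathrm{op}}\le1/4$ and $\|\Pi_W(z-y)\|\ge\|z-y\|/2$.
Let $G:\Pi_WK'\to K'$ be the inverse of $\Pi_W$.
For $y\in K'$, let $G'(\Pi_Wy):W\to W_y$ be the inverse of $\Pi_W|_{W_y}$; it is continuous in $y$.
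The operator $I-G'(\Pi_Wy)\Pi_W$ is uniformly bounded and vanishes on $W_y$.
Hence \eqref{eq:flat} gives \eqref{eq:whitney} uniformly on $\Pi_WK'$.

Whitney's theorem \citep[3.1.14]{Federer} states that a map from a compact subset of a Euclidean space into a normed space has a $C^1$ extension if it satisfies \eqref{eq:whitney} uniformly with a continuous $G'$.
With $g=(I-\Pi_W)G$ for this extension, $K'$ lies in a $C^1$ graph.
Finitely many such neighborhoods cover $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $K$ be the compact set of all $\theta(\omega)$.
If $\omega$ and $\omega'$ first differ at index $k$, then
\begin{equation}\label{eq:digits}
\theta(\omega)-\theta(\omega')=\pm4^{-k^2}(u_{j_k}+\zeta),\qquad\|\zeta\|\le2^{1/2}\sum_{l>k}4^{k^2-l^2}\le16^{-k}.
\end{equation}
In particular, $\|z-y\|\le2|\ip{e_1}{z-y}|$ on $K$.
The sample mean of $Z_1Y$ is unbiased for $\ip{e_1}{\theta}$ and has variance at most $(1+2\|\theta\|^2)/n\le2/n$.
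The point of $K$ whose first coordinate is closest to this mean satisfies (i).

We next prove sufficiency in (ii)--(iv).
If $\delta_j\to0$, then $\{u_j\}$ is precompact, and \eqref{eq:digits} shows that $K$ has compact secants.
Let $a_1,a_2$ be nonzero vectors obtained together in \eqref{eq:tangent}.
The corresponding first-difference indices $k,k'$ tend to infinity, while $4^{-k^2}/4^{-k'^2}$ stays bounded away from zero and infinity.
Thus $k=k'$ eventually, and $a_2=\pm a_1$.
Every nonzero tangent subspace is therefore a line spanned by a point in the closure of $\{u_j\}$.
If $\sum_j\delta_j^2<\infty$, the projections onto these lines are dominated by
\[
2e_1\otimes e_1+2\sum_j\delta_j^2\,e_{j+1}\otimes e_{j+1}\in\cS.
\]
If only finitely many $\delta_j$ are nonzero, then $K$ lies in a finite-dimensional subspace.
Theorems~\ref{thm:main} and \ref{thm:neighbors} now give sufficiency.

For necessity, let $K'$ be compact with $\mu_\delta(K')>0$, and let $x$ be in the support of the restriction of $\mu_\delta$ to $K'$.
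For a neighborhood $O$ of $x$, the event $E=\{\omega:\theta(\omega)\in K'\cap O\}$ has positive probability.
Let $E^{(k)}$ be its image under flipping $\omega_k$.
Approximation by cylinder sets gives $\Pr(E\triangle E^{(k)})\to0$.
Hence, for every large $k$, the set $K'\cap O$ contains two points whose difference is $4^{-k^2}u_{j_k}$.
It follows that every line $\R u_j$ is tangent to $K'$ at $x$.

If $K'$ has compact secants, this forces $\delta_j\to0$.
If $K'$ lies in a $C^1$ graph, the $u_j$ span a finite-dimensional space, so only finitely many $\delta_j$ are nonzero.
Finally, any operator $S$ that dominates the projections onto all these lines satisfies $\ip{e_{j+1}}{Se_{j+1}}\ge\delta_j^2/2$.
This proves necessity in (iii).
Applied to $\Cov(L_x)$ through Lemma~\ref{lem:info}, it also gives the moment bound.
\end{proof}

\subsection{Proofs for Section~\ref{sec:uniform}}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
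Clearly (ii) implies (i).
Lemma~\ref{lem:info} shows that (i) implies (iii), and Lemma~\ref{lem:construct} shows that (iii) implies (ii).
The last assertion follows from Lemmas~\ref{lem:info} and \ref{lem:geometry}-(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Here $\Gamma_{x,V}=\sigma^2\Pi_V$.
Under (i), Lemma~\ref{lem:info} gives $\sigma^2\tau_K(x)\le\tr\Cov(L_x)<\sigma^2t_0$ on the compact sets supplied by Egorov's theorem.
Under (ii), apply Lemma~\ref{lem:select}, then Lemma~\ref{lem:construct} with $\Sigma=\sigma^2S$, and then Lemma~\ref{lem:pilot}-(ii).
\end{proof}

\subsection{Proofs for Section~\ref{sec:inference}}

Define $\Phi(Z)$ as in the proof of Lemma~\ref{lem:pilot}, using an algebra that generates the Borel sets of $\R^\infty$.
Put
\begin{equation}\label{eq:B}
Bu=\E[\Phi(Z)\ip{u}{Z}].
\end{equation}
Then $\|Bu\|^2\le\ip{u}{Ju}$.
If $Bu=0$, then $\ip{u}{Z}=0$ almost surely, so $B$ is injective.

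\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
By Lemma~\ref{lem:select}, $\mu$ is carried by nonempty compact sets $K_j$ with envelopes.
Let $\Theta_0=\bigcup_jK_j$.
First fix one such set $K$ with envelope $S$, and let $\theta\in K$.
Adding $e_1\otimes e_1$, we may assume that $S$ never vanishes.
Let $\cC$ be as in Lemma~\ref{lem:geometry}, and put $\kappa=\min_{v\in\cC}\|Bv\|>0$.

\emph{Step 1: a pilot from $m$ observations.}
Let $p=\lfloor m^{1/2}\rfloor$, and let $\hat B$ be the average of $\Phi(Z)\otimes\Pi_pZ$ over the first $\lfloor m/2\rfloor$ observations.
The expected squared Hilbert--Schmidt norm of $\hat B-B\Pi_p$ is at most $p\|J\|_{\mathrm{op}}/\lfloor m/2\rfloor$.
Since $\cC$ is compact,
\[
\sup_{v\in\cC}\|(\hat B-B)v\|\to^p0,\qquad\hat\kappa:=\min_{v\in\cC}\|\hat Bv\|\to^p\kappa .
\]
From the other observations, form disjoint blocks of sizes $2,4,\ldots,2^l$, where $l=\lfloor\log_2m\rfloor-2$.
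Start from a fixed $\vartheta_0\in K$.
Let $\hat\gamma_k$ be the average of $\Phi(Z)(Y-\ip{\vartheta_{k-1}}{Z})$ over block $k$.
Let $\vartheta_k$ be the first point $\vartheta$ of a fixed dense sequence in $K$ at which $\|\hat\gamma_k-\hat B(\vartheta-\vartheta_{k-1})\|$ is within $2^{-k}$ of its infimum over $K$.
On the event $\sup_{\cC}\|(\hat B-B)v\|\le\kappa/5$,
\begin{align*}
\tfrac45\kappa\|\vartheta_k-\theta\|
&\le\|\hat B(\vartheta_k-\theta)\|\le2\|\hat\gamma_k-\hat B(\theta-\vartheta_{k-1})\|+2^{-k}\\
&\le2\|\hat\gamma_k-B(\theta-\vartheta_{k-1})\|+\tfrac25\kappa\|\vartheta_{k-1}-\theta\|+2^{-k}.
\end{align*}
Given the earlier data, $\hat\gamma_k$ has mean $B(\theta-\vartheta_{k-1})$.
Its mean squared deviation is at most $2^{-k}\{\sigma^2+\|J\|_{\mathrm{op}}(\operatorname{diam}K)^2\}$.
On the same event, $\varepsilon_k=\E[\|\vartheta_k-\theta\|\mid\hat B]$ therefore satisfies $\varepsilon_k\le\varepsilon_{k-1}/2+C_12^{-k/2}$ for a constant $C_1$.
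Thus $2^{k/2}\varepsilon_k$ is bounded, and $\bar\theta=\vartheta_l$ satisfies $\|\bar\theta-\theta\|=O_p(m^{-1/2})$.

\emph{Step 2: selecting a subspace.}
Define
\[
\beta(r)=r+\sup_{0<r'\le r}\ \sup_{y\in K}\ \inf_{x\in K,\,V\in\Tan(K,x)}\Bigl\{\|x-y\|+\sup_{z\in K,\,\|z-y\|\le r'}\frac{\dist(z-y,V)}{r'}\Bigr\}.
\]
By Lemma~\ref{lem:geometry}-(ii), $\beta(r)\to0$ as $r\to0$.
Put $\rho_n=\beta(n^{-1/4})^{-1/2}$ and $r_n=\rho_nn^{-1/2}$.
Then $\rho_n\to\infty$, $\rho_n\le n^{1/8}$ and $r_n\le n^{-1/4}$.
For large $n$, compute $\bar\theta$ from the first $m=\lfloor n/\rho_n\rfloor$ observations.
Then $\|\bar\theta-\theta\|=o_p(r_n)$.

For each of the countably many values $y$ of $\bar\theta$, fix a pair $(x,V)$ for which the expression in braces, with $r'=r_n$, is at most $\rho_n^{-2}$.
Let $(\hat x,\hat V)$ be the pair attached to $\bar\theta$.
With probability tending to one,
\begin{equation}\label{eq:good}
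\|\bar\theta-\theta\|\le r_n,\qquad\|\hat x-\bar\theta\|\le\rho_n^{-2},\qquad\|w\|\le\rho_n^{-1}n^{-1/2},
\end{equation}
where $w=(I-\Pi_{\hat V})(\theta-\bar\theta)$.

\emph{Step 3: refitting.}
Let $\mathbb P_N$ denote the average over the remaining $N=n-m$ observations.
Take an orthonormal basis $v_1,\ldots,v_d$ of $\hat V$, and put $U=(\ip{v_j}{Z})_{j\le d}$ and
\[
\hat G=\mathbb P_N[UU^\top],\qquad\hat\Gamma=\sum_{j,l}(\hat G^{-1})_{jl}\,v_j\otimes v_l,\qquad\hat\sigma^2=\mathbb P_N[(Y-\ip{\bar\theta}{Z})^2].
\]
Let $\tilde\theta$ be the least squares estimator over $\bar\theta+\hat V$ from these observations.
Define
\[
\hat\Sigma_n=2\hat\sigma^2\hat\kappa^{-2}S_{\hat x},\qquad\hat\theta_n=\tilde\theta+n^{-1/2}\xi,\qquad\xi\mid\text{data}\sim\mathrm N(0,\hat\Sigma_n-\hat\sigma^2\hat\Gamma).
\]
Set both estimators to zero if any of these objects is undefined.
We prove the two convergence statements with $\Sigma_\theta=2\sigma^2\kappa^{-2}S_\theta$.

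Condition on the first $m$ observations.
It suffices to consider deterministic sequences of outcomes that satisfy \eqref{eq:good} and $\hat\kappa\to\kappa$.
We have $d\le\max_K\tr S_x$ and $v_j\in\cC$.
Every subsequence therefore has a further subsequence along which $d$ is constant and $v_j\to v_j^*$.
Then $U$ converges in $L^2$ to $U^*=(\ip{v_j^*}{Z})_j$.
Since all unit vectors of $\hat V$ lie in $\cC$, the matrix $G=\E[U^*U^{*\top}]$ satisfies $G\succeq\kappa^2I$.

Replacing $U$ by $U^*$ changes $\hat G$ by $o(1)$ in $L^1$ and $N^{1/2}\mathbb P_N[U\epsilon]$ by $o(1)$ in $L^2$.
Hence
\[
\hat G\to^pG,\qquad N^{1/2}\mathbb P_N[U\epsilon]\to^d\mathrm N(0,\sigma^2G).
\]
Also $\hat\sigma^2\to^p\sigma^2$, because $\bar\theta\to\theta$.
Each coordinate of $n^{1/2}\mathbb P_N[U\ip{w}{Z}]$ has $L^1$ norm at most $n^{1/2}\|J\|_{\mathrm{op}}\|w\|\to0$.
The normal equations read
\[
\tilde\theta-\theta=\sum_j\bigl(\hat G^{-1}\mathbb P_N[U(\epsilon+\ip{w}{Z})]\bigr)_jv_j-w .
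\]
Since $N/n\to1$, we obtain $n^{1/2}(\tilde\theta-\theta)\to^d\mathrm N(0,\sigma^2\Gamma^*)$, where $\Gamma^*=\sum_{j,l}(G^{-1})_{jl}v_j^*\otimes v_l^*$ is the limit of $\hat\Gamma$.

With probability tending to one, $\hat\Gamma\preceq2\hat\kappa^{-2}\Pi_{\hat V}\preceq2\hat\kappa^{-2}S_{\hat x}$, so $\xi$ is well defined.
By continuity of $S$, $\hat\Sigma_n\to^p\Sigma_\theta$.
The conditional covariance of $\xi$ thus converges in probability to the nonrandom operator $\Sigma_\theta-\sigma^2\Gamma^*$.
Hence $\cR_n\to^d\mathrm N(0,\Sigma_\theta)$, and this limit does not depend on the subsequence.

\emph{Step 4: combining the sets.}
For each $j\le n$, compute the pilot $\bar\theta^{(j)}\in K_j$ of Step 1 from half of the sample.
The average of $\Phi(Z)(Y-\ip{\bar\theta^{(j)}}{Z})$ over the other half is $B(\theta-\bar\theta^{(j)})+O_p(n^{-1/2})$.
Its norm is $O_p(n^{-1/2})$ if $\theta\in K_j$.
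Otherwise it is at least $\dist(B\theta,BK_j)-o_p(1)$, and this distance is positive.
Select the least $j$ for which the norm is at most $n^{-1/4}$, or $j=1$ if there is none.
With probability tending to one, this is the least $j$ with $\theta\in K_j$.
The estimators of Step 3 for the selected set have the required limits on $\Theta_0$.

Finally, the coverage event is $\{\|\cR_n\|^2\le\hat q_\alpha\}$.
Since $\Sigma_\theta\ne0$, the limit of $\|\cR_n\|^2$ has a continuous distribution function $F$.
The plug-in distribution function $\hat F_n$ converges to $F$ uniformly in probability.
Thus $\hat F_n(\|\cR_n\|^2)$ is asymptotically uniform, which gives the coverage.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sparse}}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Under each stated condition, the parameter lies in a countable union of closed balls in finite-dimensional affine spaces.
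In (i), this holds almost surely by the Borel--Cantelli lemma.
Each ball has a constant envelope, so the proof of Theorem~\ref{thm:adaptive} gives a Gaussian limit at every point of the union.

Conversely, suppose that the error is tight $\mu$-almost everywhere.
By Theorem~\ref{thm:neighbors}, some compact set $K$ with compact secants has $\mu(K)>0$.
For large $m$, no element of $\Sec(K)$ is orthogonal to all of $\phi_1,\ldots,\phi_m$.
The first $m$ coefficients therefore determine a point of $K$.

(i).
By Fubini's theorem, the law of $(\ip{\phi_j}{\theta})_{j>m}$ has an atom at the tail of some $\theta^*\in K$.
Thus $\prod_{j>m}\mu\{\ip{\phi_j}{\theta-\theta^*}=0\}>0$, which gives the summability.

(ii).
Fix $\theta\in\Theta$, and attach independent fair signs to its coefficients.
For the resulting law, each nonzero coefficient contributes at least $1/2$ to the series in (i).

(iii).
Suppose that $\Theta$ is infinite-dimensional.
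Choose $\theta^{(0)},\theta^{(1)},\ldots\in\Theta$ so that the vectors $h_j=\theta^{(j)}-\theta^{(0)}$ are linearly independent and have norm at most one.
Let $\mu$ be the law of $\theta^{(0)}+\sum_{j\ge1}2^{-j}U_jh_j\in\Theta$, with $U_j$ independent and uniform on $[0,1]$.
Given $(U_j)_{j>m+1}$, this vector is uniform on an $(m+1)$-dimensional parallelepiped.
Some direction in the parallelepiped is orthogonal to $\phi_1,\ldots,\phi_m$, and $K$ meets each line in that direction at most once.
Hence $\mu(K)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:array}]
The Lipschitz constant $\Lambda$ in the proof of Lemma~\ref{lem:models}-(i) can be chosen independently of $n$.
Thus \eqref{eq:twopoint} holds for the given family, with one compact set $F$.
Let $0<\zeta\le1/(4\Lambda t_0)$, and suppose that $n^{1/2}\|Q_m\theta_n\|\ge\zeta$ for some $n$.
Choose $t\le t_0$ with $n^{1/2}t\|Q_m\theta_n\|=t_0\zeta$.
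By \eqref{eq:twopoint}, $F-F$ contains a vector of norm $t_0\zeta$ whose first $m$ coordinates vanish.
Since $F-F$ is compact, this is impossible for large $m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $B$ be as in \eqref{eq:B}, and let $\hat\gamma_n$ be the sample mean of $\Phi(Z)Y$.
Put $\lambda_n=c_nn^{-1/2}$ and $H_n=(B^*B+\lambda_nI)^{-1}$, and define $\hat\theta_n'=\hat\theta_n+H_nB^*(\hat\gamma_n-B\hat\theta_n)$.
Then
\[
c_n(\hat\theta_n'-\theta)=\lambda_nH_n\{c_n(\hat\theta_n-\theta)\}+c_nH_nB^*(\hat\gamma_n-B\theta).
\]
Because $B$ is injective, the contractions $\lambda_nH_n$ tend to zero strongly, and hence uniformly on compact sets.
The first term is therefore $o_p(1)$ by tightness.
Since $\|H_nB^*\|_{\mathrm{op}}\le\lambda_n^{-1/2}$ and $\|\hat\gamma_n-B\theta\|=O_p(n^{-1/2})$, the second term is $O_p(\lambda_n^{1/2})$.
\end{proof}

\section{Concluding remarks}\label{sec:CR}

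Tightness, weak convergence and finite-dimensional weak convergence of the root-$n$ error correspond to three distinct geometric properties: compact secants, trace-finiteness, and containment in $C^1$ graphs.
In regression, none of these depends on the design.
The constructions use a covering of the parameter set, and we make no claim about their computational cost.

For convergence at every point of a general set $\Theta$, without uniformity, our results give two conditions.
It is sufficient that $\Theta$ be covered by countably many compact sets that have envelopes and on which the model is smooth.
In the models of Lemma~\ref{lem:models}, it is necessary that every probability measure on $\Theta$ be carried by trace-finite sets.
The two conditions agree for the sign-invariant and closed convex classes of Corollary~\ref{cor:sparse}.
We have not found an exact everywhere criterion for arbitrary $\Theta$.

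\end{document}
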